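\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[a4paper, left=1.1in, right=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\e}{\epsilon}
\newcommand{\w}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\title{Exact Convergence Analysis for Random Walk Metropolis Samplers in Total Variation and Wasserstein Distances}
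\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The convergence rate of a Metropolis-Hastings independence sampler is exactly its largest rejection probability. We prove the same identity for random walk Metropolis. For any smooth, strongly log-concave target in high dimension $d$ and any proposal variance above a constant multiple of $(\log d)/d$, it holds with probability at least $1 - e^{-d}$ after a random linear perturbation of the log density. The order of this threshold is optimal, and the perturbation cannot be omitted in general.

No perturbation is needed for Gaussian targets, where the rate has a closed form, or for Bayesian logistic and probit regression when the dimension and sample size grow with $d/n \to \gamma > 1$. For a fixed target, we show the identity holds for all large proposal variances if and only if $d \ge 3$.
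\end{abstract}

\section{Introduction}

Very few Metropolis-Hastings algorithms on $\R^d$ have a known convergence rate. The main exception is the Metropolis-Hastings independence (MHI) sampler \citep{Liu1996, Smith1996, Wang2022}. If $A(x)$ is the probability of accepting a move from $x$ and $\e^* = \inf_x A(x)$, its rate in total variation is exactly $1 - \e^*$. Brown and Jones \citep{BrownJones} showed this is also the rate in Wasserstein distances and applied it to Bayesian regression with $d/n \to \gamma$. They suggested that such results might shed light on algorithms in wider use, such as random walk Metropolis (RWM). They later proved that $1 - \e^*$ is a lower bound on the total variation rate of every accept-reject chain \citep{BrownJonesLower}.

For RWM, the available results are inequalities and scaling limits \citep{RGG1997}. Suppose the Hessian of the negative log density lies between $I_d$ and $\kappa I_d$ and the proposal variance is $h$. Andrieu, Lee, Power, and Wang \citep[Theorem 1]{ALPW} bound the spectral gap by
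\begin{align}
1.972 \times 10^{-4}\, h\, e^{-2 \kappa h d} \le \Gap(P) \le \min\left\{ \kappa h/2,\ (1 + h)^{-d/2} \right\}. \label{eq:alpw}
\end{align}
Bounds of this kind have been extended to non-smooth and steep potentials \citep{LiuTong, Power2026}. They give the correct order in $d$ when $h$ is of order $1/d$, but they do not identify the rate. We are not aware of an exact rate for RWM with Gaussian increments for any target on $\R^d$, including the standard normal.

The closest work is in physics. Chepelianskii, Majumdar, Schawe, and Trizac \citep{CMST} predicted a \emph{localization transition}: past a critical step size, the rate of RWM should equal its largest rejection probability (see also \citep{Patron2024}). Their evidence is numerical, in dimensions up to three, together with exact calculations for the uniform distribution on an interval and special increments. For some of those increments they found that an eigenvalue persists and the identity fails. They left the analysis of higher dimensions open.

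We prove that the identity holds for RWM in high dimensions. Theorem~\ref{thm:main} shows the rate is exactly $1 - \e^*$ for a generic smooth, strongly log-concave target once $h \ge C (\log d)/d$. This is an equality in finite dimension, and it covers every step size from a logarithmic factor above the usual scaling upward. The identity fails for all such targets when $h \le (\log d)/(\kappa d)$. For the standard normal target, the theorem says that the bound $(1 + h)^{-d/2}$ in \eqref{eq:alpw} is the spectral gap. It also gives exact rates in Bayesian regression with $d/n \to \gamma$, for priors whose covariance does not have bounded trace.

We then fix the target and let $h$ grow, so that RWM resembles an MHI sampler with a flat proposal. Theorem~\ref{thm:dimension} shows that the exact rate of the MHI sampler survives this perturbation if and only if $d \ge 3$. With Gaussian increments, the predicted transition therefore does not occur exactly in dimensions one and two.

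The known proofs for the MHI sampler use an explicit form of its iterates, which RWM does not have. Instead we treat $I - P$ as multiplication by $A$ minus an integral operator, as in \citep{Atchade2007}, and exclude spectrum in $(0, \e^*)$. For this we adapt the Birman-Schwinger principle for Schr\"odinger operators, where dimensions one and two are also exceptional \citep{Simon1976}. The main difficulty is that nothing is known about the minimizers of $A$. They need not be the mode, and they can be degenerate. We control the volume of the near-minimizers with a cross-difference argument borrowed from optimal transport \citep{McCann2012}.

Section~\ref{sec:prelim} introduces the sampler and its convergence rate. Section~\ref{sec:main} contains the high-dimensional result and its applications, Section~\ref{sec:fixed} treats fixed targets, and Section~\ref{sec:final} concludes. The volume estimates and two technical lemmas are in the appendices.

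\section{RWM samplers and Wasserstein distances}
\label{sec:prelim}

The target $\Pi$ has density $\pi \propto e^{-U}$ on $\R^d$. We always assume $U$ is twice continuously differentiable with
\begin{align}
I_d \preceq \nabla^2 U \preceq \kappa I_d. \label{eq:assumption}
\end{align}
Let $q$ be the $\text{N}_d(0, h I_d)$ density. Other convexity constants and proposal covariances reduce to this setting by a linear change of variables. With $\phi(s) = \min\{1, e^{-s}\}$, define
\[
K(x, dy) = \phi(U(y) - U(x))\, q(y - x)\, dy = k(x, y)\, \Pi(dy),
\qquad
k(x, y) = \frac{q(y - x)}{\max\{\pi(x), \pi(y)\}}.
\]
The acceptance probability, its infimum, and the RWM kernel are
\[
A(x) = K(x, \R^d), \qquad \e^* = \inf_x A(x), \qquad P(x, \cdot) = K(x, \cdot) + (1 - A(x)) \delta_x .
\]
Write $z \sim \text{N}_d(0, h I_d)$, $\Delta = U(x + z) - U(x)$, and $v = \nabla U(x)$. Then $A(x) = \E \phi(\Delta)$ and
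\begin{align}
v \cdot z + |z|^2/2 \le \Delta \le v \cdot z + \kappa |z|^2/2. \label{eq:sandwich}
\end{align}
We will use the abbreviations
\[
b = h/(1 + h), \qquad \w = (1 + h)^{-d/2}.
\]
The function $A$ is continuous. By \eqref{eq:sandwich}, we have $e^{-\kappa h d/2}/2 \le A < 1$ everywhere, $A \le \w$ at the mode, and $\liminf_{|x| \to \infty} A(x) \ge 1/2$. In particular, $\e^*$ is attained whenever it is less than $1/2$.

The Dirichlet form and spectral gap on $L^2(\Pi)$ are
\[
\D(f) = \int A f^2 d\Pi - \langle f, K f \rangle_\Pi,
\qquad
\Gap(P) = \inf_f \D(f)/\Var_\Pi(f).
\]
Both $\min\{\pi(x), \pi(y)\}$ and $q(y - x)$ are positive semidefinite kernels, so $K$ and $P$ are positive semidefinite operators \citep{Rudolf2013}. Hence $\norm{P^t - \Pi}_{L^2(\Pi)} = (1 - \Gap(P))^t$.

Let $\rho$ be a lower semicontinuous metric with $\min\{|x - y|, 1\} \le \rho(x, y) \le 1$. The Wasserstein distance $\W_\rho$ between two laws is the least expected value of $\rho$ over their couplings. The discrete metric gives total variation. The convergence rate is
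\[
r_\rho = \sup_{x \in \R^d} \limsup_{t \to \infty} \W_\rho(P^t(x, \cdot), \Pi)^{1/t}.
\]
The next proposition reduces the problem to the spectral gap. Its first assertion is a version of known results \citep{BrownJonesLower, Hairer2014, RR1997}.

\begin{proposition}
\label{prop:rate}
We have $r_\rho = 1 - \Gap(P) \ge 1 - \e^*$. If $\Gap(P) = \e^* = A(x^*)$, there are $c, C > 0$ such that for all $t \ge 1$,
\[
c\, t^{-2/d} (1 - \e^*)^t \le \W_\rho(P^t(x^*, \cdot), \Pi) \le C\, t\, (1 - \e^*)^t .
\]
\end{proposition}

\begin{proof}
Testing $\D$ on indicators of shrinking balls gives $\Gap(P) \le \e^*$. Put $r = 1 - \Gap(P)$. Conditioning on the first accepted move gives $P^t(x, \cdot) - \Pi = (1 - A(x))^t \delta_x + f_t \Pi$, where
\[
f_t = -(1 - A(x))^t + \sum_{s = 0}^{t - 1} (1 - A(x))^s P^{t - 1 - s}[k(x, \cdot) - A(x)].
\]
The function $k(x, \cdot) - A(x)$ is bounded and has mean zero, so $\norm{f_t}_{L^2(\Pi)} \le C_x t r^t$. This proves the upper bound and $r_\rho \le r$. For the lower bound at $x^*$, the test function $(a - |\cdot - x^*|)_+$ with $a \le 1$ shows the distance is at least $a r^t (1 - C t a^{d/2})$. Take $a = c t^{-2/d}$.

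Now let $r' > r_\rho$, and let $\psi$ be bounded and Lipschitz with mean zero. The sets $S_n = \{x : |P^t \psi(x)| \le n (r')^t \text{ for all } t\}$ increase to $\R^d$. If $f$ is bounded and supported in some $S_n$, the signed spectral measure of $P$ for the pair $(f, \psi)$ has moments $O((r')^t)$. Its Stieltjes transform then extends analytically outside the disc of radius $r'$, so the measure vanishes on $(r', 1]$. Such $f$ are dense in $L^2(\Pi)$, and such $\psi$ are dense among the functions of mean zero. Therefore $r \le r'$.
\end{proof}

\section{Exact convergence rates for RWM samplers}
\label{sec:main}

Adding a linear function to $U$ preserves \eqref{eq:assumption}. Our main result determines the convergence rate for nearly all targets obtained in this way.

\begin{theorem}
\label{thm:main}
For each $\kappa \ge 1$ and $\delta \in (0, 1]$, there is a constant $C^*$ with the following property. Suppose $U$ satisfies \eqref{eq:assumption}, $d \ge C^*$, and
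\[
h \ge C^* (\log d)/d.
\]
Let $\eta$ be a Gaussian vector in $\R^d$ whose covariance matrix has at least $\delta d$ eigenvalues greater than or equal to $\delta$. Then, with probability at least $1 - e^{-d}$, the RWM sampler for the density proportional to $\exp(-U(x) + \eta \cdot x)$ satisfies
\[
\Gap(P) = \e^* \qquad \text{and} \qquad r_\rho = 1 - \e^*.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}, which verifies the criterion in Proposition~\ref{prop:criterion} below.
\end{proof}

In particular, $\norm{P^t - \Pi}_{L^2(\Pi)} = (1 - \e^*)^t$ for every $t$. The supremum of the asymptotic variance over functions of unit variance is then $2/\e^* - 1$. Note that $A(x)$ is a Gaussian expectation which does not involve the normalizing constant of $\pi$.

The order of the threshold is optimal for every target. If $h \le (\log d)/(\kappa d)$, then \eqref{eq:alpw} gives
\[
\Gap(P) \le \frac{\log d}{2 d} < \frac{1}{2 \sqrt{d}} \le \frac{1}{2} e^{-\kappa h d/2} \le \e^*.
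\]
Section~\ref{sec:fixed} shows the theorem is false without $\eta$. In many applications, however, $\eta$ is supplied by the data or only translates the target.

The criterion uses the chain of accepted moves \citep{Douc2011}, with kernel $J(x, \cdot) = K(x, \cdot)/A(x)$. This is a positive semidefinite Markov operator on $L^2(\mu)$, where $d\mu = A\, d\Pi$. Let $g$ be its spectral gap. Lemma~\ref{lem:jump} shows that $g$ is at least an inverse polynomial in $d$ for all $h \ge 1/d$, however rarely moves are accepted.

\begin{proposition}
\label{prop:criterion}
Let $W = \e^*/(A - \e^*) \in (0, \infty]$, and let $N$ be a measurable subset of a ball of radius $R$. Then $\Gap(P) = \e^*$ provided
\begin{align}
\sup_{N^c} W + \frac{\w}{\e^*}\, e^{b (d + R^2)/2} \left( \int_N W^{4/b} dx \right)^{b/4} \le g. \label{eq:criterion}
\end{align}
\end{proposition}

\begin{proof}
Center the ball at the origin. Fix $\e \in (0, \e^*)$ and put $V = \e/(A - \e) \le W$, which is bounded. Let $V_N = V 1_N$. We first show that $\norm{J^{1/2} V J^{1/2}} \le g$ on $L^2(\mu)$.

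This norm is at most $\sup_{N^c} W + \lVert V_N^{1/2} J V_N^{1/2} \rVert$. Under the isometry $f \mapsto f \sqrt{A \pi}$ onto $L^2(dx)$, the operator $J$ has kernel
\[
\frac{\min\{\pi(x), \pi(y)\}\, q(y - x)}{\sqrt{A(x) \pi(x) A(y) \pi(y)}} \le \frac{q(y - x)}{\e^*}.
\]
Choose $\alpha \in (0, 1)$ with $1 - \alpha^2 = h \alpha$, and put $p = (1 + \alpha)/(1 - \alpha)$. From $(1 + h) \alpha = 1 + \alpha (1 - \alpha)$, we obtain $1 \le (1 + h) \alpha \le 1 + b$ and $1/b \le p \le 4/b$. Let $\Gamma$ be the standard Gaussian measure and $T$ the Markov operator with transitions $\text{N}_d(\alpha x, (1 - \alpha^2) I_d)$. Transferred from $L^2(\Gamma)$ to $L^2(dx)$, it has kernel
\[
M(x, y) = \alpha^{-d/2} q(y - x) \exp\left( -(|x|^2 + |y|^2)/(4 p) \right).
\]
Thus $q(y - x) \le \w\, e^{b (d + R^2)/2} M(x, y)$ on $N \times N$. Nelson's inequality \citep{Nelson1973} states that $\langle f, T f \rangle_\Gamma \le \norm{f}^2_{L^{1 + \alpha}(\Gamma)}$. With H\"older's inequality, it gives
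\[
\lVert V_N^{1/2} T V_N^{1/2} \rVert \le \norm{V_N}_{L^p(\Gamma)} \le \norm{V_N}_{L^{4/b}(\Gamma)} \le \left( \int_N W^{4/b} dx \right)^{b/4}.
\]
All the kernels are nonnegative, so \eqref{eq:criterion} yields $\norm{J^{1/2} V J^{1/2}} \le g$.

It follows that every $\psi$ with $\int \psi\, d\mu = 0$ satisfies
\[
\lVert (1 + V)^{1/2} J^{1/2} \psi \rVert^2 \le (1 - g) \norm{\psi}^2 + g \norm{\psi}^2 = \norm{\psi}^2.
\]
Take $f$ with $\int f d\mu = 0$ and $\psi = J^{1/2} f$. By the Cauchy-Schwarz inequality,
\[
\norm{\psi}^2 = \langle f, J^{1/2} \psi \rangle_\mu \le \lVert (1 + V)^{-1/2} f \rVert \norm{\psi}.
\]
Since $A/(1 + V) = A - \e$, this says $\langle f, K f \rangle_\Pi \le \int (A - \e) f^2 d\Pi$. Therefore $\D(f) \ge \e \Var_\Pi(f)$. Neither side changes when a constant is added to $f$, so $\Gap(P) \ge \e$. Let $\e \uparrow \e^*$.
\end{proof}

\subsection{Application: Gaussian targets}

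\begin{corollary}
\label{cor:gaussian}
Let $\Pi$ be Gaussian with covariance $\Sigma$, where $I_d \preceq \Sigma^{-1} \preceq \kappa I_d$. There is a constant $C$ depending only on $\kappa$ such that, if $d \ge C$ and $h \ge C (\log d)/d$, then
\[
r_\rho = 1 - \det\left( I_d + h \Sigma^{-1} \right)^{-1/2}.
\]
\end{corollary}

\begin{proof}
A linear perturbation translates $\Pi$, which changes neither $\Gap(P)$ nor $\e^*$. So Theorem~\ref{thm:main} gives $r_\rho = 1 - \e^*$. Put the mode at the origin and let $Q = z^T \Sigma^{-1} z/2$. Then $A(0) = \E e^{-Q} = \det(I_d + h \Sigma^{-1})^{-1/2} \ge \kappa^{-d/2} \w$, and it remains to show $A(x) \ge A(0)$.

The average of $\phi(\Delta)$ over $\pm z$ equals $e^{-Q} \cosh(v \cdot z)$ if $|v \cdot z| \le Q$, and it is at least $1/2$ otherwise. Let $a = \min\{|v|, 1\}$. If $Q < \log 4$ and $|v \cdot z| > Q$, then $|z| \le 2 a$. Hence
\[
A(x) - A(0) \ge \E\left[ e^{-Q} \min\{(v \cdot z)^2/2, 1\};\ Q \ge \log 4 \right] - \P(|z| \le 2 a).
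\]
The law proportional to $e^{-Q} q$ is Gaussian with covariance at least $(b/\kappa) I_d$. When $b d$ is large, it gives probability at least $1/4$ to the event that $(v \cdot z)^2 \ge b |v|^2/\kappa$ and $Q \ge \log 4$. The first term is therefore at least $\kappa^{-d/2} \w a^2/(8 \kappa d)$. The second is at most $(4 e a^2/(h d))^{d/2} \le \w a^2 (4 e/(b d))^{d/2}$, which is no larger once $b d$ is large.
\end{proof}

\subsection{Application: Bayesian regression}

As in \citep{BrownJones}, let the design matrix $X \in \R^{n \times d}$ have independent $\text{N}(0, \sigma^2/n)$ entries, and let $d/n \to \gamma \in (0, \infty)$. We study RWM for the posterior of the coefficient vector $\beta$.

\begin{corollary}
\label{cor:regression}
In each case below there is a constant $C$, independent of $n$ and $d$, such that the statement holds almost surely in $X$, for all large $n$ and each $h \ge C (\log d)/d$.
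\begin{enumerate}
\item For logistic or probit regression with prior $\text{N}_d(\beta_0, I_d)$ and $\gamma > 1$, we have $r_\rho = 1 - \e^*$ for every $\beta_0$ and every response vector.
\item For the same models with any $\gamma$, fix $\tau > 0$. For each response vector, $r_\rho = 1 - \e^*$ for all $\beta_0$ outside a set of $\text{N}_d(0, \tau^2 I_d)$ probability at most $e^{-d}$.
\item For linear regression $Y \sim \text{N}_n(X \beta, I_n)$ with any $\gamma$ and any prior satisfying \eqref{eq:assumption}, we have $r_\rho = 1 - \e^*$ with probability at least $1 - e^{-d}$ over $Y$, whatever the true $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost surely, $\lambda_{\max}(X^T X) \to \sigma^2 (1 + \sqrt{\gamma})^2$ \citep{Geman1980}. In all three models the Hessian of the negative log-likelihood lies between $0$ and $X^T X$ (see \citep{Demidenko2001} for probit regression). So \eqref{eq:assumption} eventually holds with a fixed $\kappa$.

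In the first case, take $\eta$ standard Gaussian on $\ker X$, which has dimension at least $d - n$. The likelihood is constant along $\ker X$, so the perturbed target is the posterior translated by $\eta$. The conclusion of Theorem~\ref{thm:main} then holds for the posterior itself. In the second case, take $\eta = \beta_0$. In the third, take $\eta = X^T Y$. Its covariance $X^T X$ has bounded norm and $\operatorname{tr}(X^T X)/d \to \sigma^2$, so the eigenvalue condition holds for a fixed $\delta$.
\end{proof}

\section{The convergence rate for a fixed target}
\label{sec:fixed}

Proposition~\ref{prop:criterion} requires a power of $1/(A - \e^*)$ to be locally integrable. Some condition of this kind is necessary.

\begin{proposition}
\label{prop:necessary}
If $1/(A - \e^*)$ is not locally integrable, then $r_\rho > 1 - \e^*$. This is the case if $\e^*$ is attained and $d \le 2$, or if $\e^*$ is attained on a sphere.
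\end{proposition}

\begin{proof}
Let $x^*$ be a point near which integrability fails. Since $\phi(s) \le e^{-s}$,
\[
\e^* \le A(x^*) \le \frac{1}{\pi(x^*)} \int \pi(y) q(y - x^*) dy < \frac{q(0)}{\pi(x^*)} = k(x^*, x^*).
\]
Choose $a > 0$ and a ball $B$ around $x^*$ such that $k \ge \e^* + a$ on $B \times B$. Let $f_s = c_s 1_B/(A - \e^* + s)$, normalized by $\int f_s d\Pi = 1$. Then $c_s \to 0$ as $s \downarrow 0$, and
\[
\D(f_s) - \e^* \Var_\Pi(f_s) = \int (A - \e^*) f_s^2 d\Pi - \langle f_s, K f_s \rangle_\Pi + \e^* \le c_s - a.
\]
So $\Gap(P) < \e^*$.

For the second assertion, note that $\phi(s) - s^2/2$ is concave. As a function of $x$, $\Delta$ has gradient at most $\kappa |z|$ and Hessian at most $\kappa$ in norm. Thus $A(x + y) - A(x)$ is at most a linear function of $y$ plus $C |y|^2$, with $C$ independent of $x$. The linear function vanishes at a minimizer. So $A - \e^*$ is at most $C$ times the squared distance to the set of minimizers, and integrability fails in both cases.
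\end{proof}

This explains the perturbation in Theorem~\ref{thm:main}. Let $\zeta \ge 0$ be smooth, radial, and supported in the unit ball, with $\zeta(0) > 0$ and $\norm{\nabla^2 \zeta} \le 1$. One radial profile serves for all $d$. The potential $U(x) = |x|^2 + a^2 \zeta(x/a)$ satisfies \eqref{eq:assumption} with $\kappa = 3$. As $a \downarrow 0$,
\[
A(0) = (1 + 2 h)^{-d/2} \left( 1 + a^2 \zeta(0) + o(a^2) \right),
\]
while $A(x) \le (1 + 2 h)^{-d/2} e^{2 h a^2}$ for $|x| = a$. If $2 h < \zeta(0)$, $(1 + 2 h)^{-d/2} < 1/2$, and $a$ is small, then $\e^*$ is attained away from the origin. By symmetry it is attained on a sphere, so $r_\rho > 1 - \e^*$.

When the target is fixed and $h$ is large, the dimension is the only obstruction.

\begin{theorem}
\label{thm:dimension}
Fix $U$ satisfying \eqref{eq:assumption}. If $d \ge 3$, then $r_\rho = 1 - \e^*$ for all sufficiently large $h$. If $d \le 2$, then $r_\rho > 1 - \e^*$ for every $h > 3$.
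\end{theorem}

\begin{proof}
For $h > 3$ we have $\e^* \le \w < 1/2$, so Proposition~\ref{prop:necessary} settles $d \le 2$. Let $d \ge 3$, put the mode at the origin, and take $U(0) = 0$. Constants in this proof may depend on $U$ and $d$ but not on $h$. For $h \in [1, \infty]$, define
\[
a_h(x) = \int \phi(\Delta) e^{-|z|^2/(2 h)} dz, \qquad m_h = a_h - \inf a_h.
\]
For finite $h$, $a_h = (2 \pi h)^{d/2} A$. Let $T_h$ be the operator on $L^2(dx)$ with the positive semidefinite kernel
\[
T_h(x, y) = m_h(x)^{-1/2}\, e^{-|U(x) - U(y)|/2}\, e^{-|x - y|^2/(2 h)}\, m_h(y)^{-1/2}.
\]
We first show that $T_\infty$ is compact and that $T_h \to T_\infty$ in operator norm.

By \eqref{eq:sandwich}, the set $\{\Delta \le 0\}$ contains a ball of radius $|v|/\kappa \ge |x|/\kappa$ with $z = 0$ on its boundary. Hence
\begin{align}
a_h(x) \ge c \min\{|x|, \sqrt{h}\}^d. \label{eq:growth}
\end{align}
Also $a_h \uparrow a_\infty$ locally uniformly, and $a_\infty(x)$ is a strictly increasing function of $U(x)$. So for large $h$, $a_h$ has a minimizer $x_h$, with $x_h \to 0$, and $m_h \to m_\infty$ locally uniformly. By Lemma~\ref{lem:regularity},
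\[
\nabla a_h = B_h \nabla U + h^{-1} \int \phi(\Delta)\, z\, e^{-|z|^2/(2 h)} dz,
\qquad B_h = \int_{\Delta > 0} e^{-\Delta - |z|^2/(2 h)} dz.
\]
For $|x| \le 1$ we have $\phi(\Delta) \le C e^{-|z|^2/4}$. With the same lemma, this shows that both integrals are Lipschitz in $x$ there, uniformly in $h$. Since $B_h(0) \ge c$ and $\nabla U(0) = 0$,
\[
(\nabla a_h(x) - \nabla a_h(y)) \cdot (x - y) \ge \left( c - C |x| - C |y| - C/h \right) |x - y|^2.
\]
Thus $m_h(x) \ge c |x - x_h|^2$ on a fixed ball around the origin, for all large $h$. As $d \ge 3$, the functions $1/m_h$ are locally uniformly integrable, and $m_h^{-1/2} \to m_\infty^{-1/2}$ in $L^2_{\text{loc}}$. For each $R$, the compression of $T_h$ to $\{|x| \le R\}$ therefore converges in Hilbert-Schmidt norm.

Now take $|x| \ge 1$ and a ray $z = s n$. Let $s_0 \in [0, 2 \kappa |x|]$ be the largest $s$ with $\Delta \le 0$. Lemma~\ref{lem:regularity} gives $|\Delta| \ge s |s - s_0|/2$. In polar coordinates,
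\[
\int e^{-|\Delta|/2 - |z|^2/(2 h)} dz \le C \min\{|x|, \sqrt{h}\}^{d - 1}.
\]
Combine this with \eqref{eq:growth} in the Schur test with test function $\sqrt{m_h}$. For large $R$ and $h \in [R^2, \infty]$, the compression of $T_h$ to $\{|x| > R\}$ has norm at most $C/R$. By positivity, the squared norm of the off-diagonal block is at most the product of the norms of the two compressions. Using one fixed $R$ shows that $\norm{T_h}$ is bounded for large $h$. The off-diagonal block then has norm $O(R^{-1/2})$, which proves compactness and convergence.

The limit has the structure of an MHI sampler. Let $w = e^{-U} \le 1$ and $j(x, y) = \min\{w(x), w(y)\} - w(x) w(y)$. Then $j > 0$ almost everywhere and $\int j(x, y) dy = w(x) m_\infty(x)$. Let $\psi_0 = \sqrt{w/m_\infty} \in L^2(dx)$. For $\psi \perp \psi_0$, the function $f = \psi/\sqrt{w m_\infty}$ satisfies $\int f w\, dx = 0$, so
\[
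\norm{\psi}^2 - \langle \psi, T_\infty \psi \rangle = \frac{1}{2} \iint (f(x) - f(y))^2 j(x, y)\, dx\, dy.
\]
This is positive unless $\psi = 0$. By compactness, the compression of $T_\infty$ to $\psi_0^\perp$ has norm less than $1$, and the same holds for $T_h$ when $h$ is large.

For such $h$ and $f \in L^2(\Pi)$, add a constant to $f$ so that $\psi = f \sqrt{\pi m_h}$ is orthogonal to $\psi_0$. Then
\[
(2 \pi h)^{d/2} \left( \D(f) - \e^* \int f^2 d\Pi \right) = \norm{\psi}^2 - \langle \psi, T_h \psi \rangle \ge 0.
\]
Hence $\Gap(P) \ge \e^*$, and Proposition~\ref{prop:rate} applies.
\end{proof}

\section{Final remarks}
\label{sec:final}

The exact rate $1 - \e^*$ does not require an independent proposal. For generic smooth, strongly log-concave targets in high dimensions, it is the rate of RWM at any step size beyond order $(\log d)/d$. In this regime, the lower bound of \citep{BrownJonesLower} cannot be improved.

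We have not made $C^*$ explicit or shown that there is a single critical step size. Our rate is the worst case over initial points. It is attained at the minimizers of $A$, but we have not shown it is attained at every point, as it is for the MHI sampler \citep{BrownJones, Wang2022}. It would also be of interest to prove Theorem~\ref{thm:main} for the Metropolis-adjusted Langevin algorithm, for which $K$ need not be positive semidefinite.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We bound the volume of the near-minimizers of $A$, integrated over $\eta$. Lemma~\ref{lem:coarse} gives a coarse bound. Lemmas~\ref{lem:twist} and~\ref{lem:fine} give a bound at arbitrarily small scales, which is what an exact identity requires.

There is a subspace $L$ of dimension $m \ge \delta d$ such that $\eta$ is, in law, the sum of a centered Gaussian vector on $L$ with covariance $\delta I_L$ and an independent Gaussian vector. Condition on the second vector and absorb it into $U$. After a translation, we may assume that $\nabla U(0) = 0$ and $\eta \sim \text{N}(0, \delta I_L)$. From now on,
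\[
\Delta = U(x + z) - U(x) - \eta \cdot z, \qquad v = \nabla U(x) - \eta, \qquad H(s) = \P(\Delta \le s).
\]
We write $A(x, \eta) = \E \phi(\Delta)$ and $\e^*(\eta) = \inf_x A(x, \eta)$. Here $\E$ and $\P$ refer only to $z$, and \eqref{eq:sandwich} still holds. The function $H$ is continuous, and it is log-concave by Pr\'ekopa's theorem \citep{BL1976}.

Put $\lambda = b d \le d$. By taking $C^*$ large, we can assume that $\lambda \ge C_0 \log d \ge C_0$, where $C_0$ is a large constant chosen last. The constants $c, C > 0$ below depend only on $\kappa$ and $\delta$, and not on $C_0$. By \eqref{eq:sandwich}, for $t > 0$,
\begin{align}
\E e^{-t \Delta} \le (1 + t h)^{-d/2} \exp\left( \frac{t^2 h |v|^2}{2 (1 + t h)} \right). \label{eq:mgf}
\end{align}

\begin{lemma}
\label{lem:basic}
We always have $H(\kappa \lambda) \ge \w e^{\lambda/8}$. If $|v| \ge 8 \kappa \sqrt{d}$, then $H(0) \ge \w e^{\lambda/8}$.
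\end{lemma}

\begin{proof}
Write $v = |v| n$ with $|n| = 1$. Let $a = 0$ for the first claim and $a = 2 \kappa \lambda/|v|$ for the second, so that $a^2 \le b \lambda/16$. Substitute $z = \sqrt{b}\, \xi - a n$ and restrict to the set where $-1 \le n \cdot \xi \le 0$ and $d/2 \le |\xi|^2 \le d$. This set has standard Gaussian measure at least $c$. On it, $\Delta \le -a |v| + \kappa (\lambda + a^2)$, which is at most $\kappa \lambda$ in the first case and at most $0$ in the second. Also $|z|^2 \le b |\xi|^2 + b + 2 a^2$ and $b/h = 1 - b$. So the ratio of $q$ to the $\text{N}_d(-a n, b I_d)$ density is
\[
\w \exp\left( |\xi|^2/2 - |z|^2/(2 h) \right) \ge \w \exp\left( 3 \lambda/16 - 1/2 \right).
\]
Both claims follow since $\lambda$ is large.
\end{proof}

Consequently, $\w e^{-\kappa \lambda} \le \e^*(\eta) \le \w$. Define
\[
\N_s = \left\{ (x, \eta) \in \R^d \times L : |\eta| \le 3 \sqrt{d},\ A(x, \eta) \le (1 + s) \e^*(\eta) \right\},
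\qquad \N = \N_{d^3}.
\]
On $\N$, Lemma~\ref{lem:basic} and the inequality $|x| \le |\nabla U(x)|$ give
\begin{align}
H(0) \le A \le \w e^{\lambda/16}, \qquad |v| \le 8 \kappa \sqrt{d}, \qquad |x| \le 11 \kappa \sqrt{d}. \label{eq:onN}
\end{align}
We will use that a ball of radius $R$ in dimension $j$ has volume at most $(2 \pi e R^2/j)^{j/2}$. For $u \in L$, the cross-difference of a function $F$ is
\[
\square F = F(x, \eta) + F(x + u, \eta - u) - F(x + u, \eta) - F(x, \eta - u).
\]

\begin{lemma}
\label{lem:coarse}
We have $\vol(\N) \le C^d \left( (\log d)/\lambda \right)^{m/2}$.
\end{lemma}

\begin{proof}
For $t \in (0, 1]$, let $F_t(x, \eta) = \log \E e^{-t \Delta}$. Since $\phi(s) \le e^{-t s}$, we have $F_t(x, \eta) \ge \log \e^*(\eta)$ everywhere. We show that on $\N$ this is nearly an equality for some $t$.

Fix $(x, \eta) \in \N$, and let $s_0$ maximize $e^{-s} H(s)$ over $s \ge 0$. Then
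\[
A = \int_0^\infty e^{-s} H(s)\, ds \ge e^{-s_0} H(s_0).
\]
The concave function $\log H$ has a supergradient $t \in [0, 1]$ at $s_0$, with $t = 1$ if $s_0 > 0$. Thus $H(s) \le A e^{t s}$ for all real $s$. Taking $s = \kappa \lambda$ gives $t \ge 1/(16 \kappa)$, by Lemma~\ref{lem:basic} and \eqref{eq:onN}. Moreover $\Delta \ge -|v|^2/2 \ge -C d$, and \eqref{eq:mgf} at $t/2$ gives $H(s) \le A e^{C d + t s/2}$. Therefore
\[
\E e^{-t \Delta} = t \int_\R e^{-t s} H(s)\, ds \le C d A.
\]
Since $\Delta \ge -C d$, rounding $t$ up to a multiple of $1/d$ costs only a constant factor. So $\N$ is a union of at most $d$ sets, on each of which $F_t(x, \eta) \le \log \e^*(\eta) + C \log d$ for one fixed $t \in [1/(16 \kappa), 1]$.

Suppose $(x, \eta)$ and $(x + u, \eta - u)$ lie in the same set. Then $\square F_t \le C \log d$. Completing the square gives
\[
F_t(x, \eta) = t U(x) + h t^2 |\eta|^2/2 - V(x + h t \eta), \qquad V = -\log(e^{-t U} * q).
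\]
The convolution of a $t$-strongly log-concave function with $q$ is $t/(1 + t h)$-strongly log-concave \citep{BL1976}. Only $V$ contributes to the cross-difference, so
\[
\square F_t \ge \frac{h t^2}{1 + t h} |u|^2 \ge c\, b\, |u|^2.
\]
Hence $|u|^2 \le C d (\log d)/\lambda$. Change variables to $(x + \eta, \eta)$. The first variable ranges over a ball of volume at most $C^d$. For each of its values, $\eta$ ranges over a subset of $L$ of volume at most $C^d ((\log d)/\lambda)^{m/2}$.
\end{proof}

Let $\hE$ denote expectation for an accepted increment, whose density is $\phi(\Delta) q/A$. Write $\iota = 1_{\{\Delta > 0\}}$ and $z_e = z \cdot e$.

\begin{lemma}
\label{lem:twist}
For each $(x, \eta) \in \N$, there is a subspace $L_0 \subseteq L \cap v^\perp$ of dimension at least $m/2$ such that every unit vector $e \in L_0$ satisfies
\[
\hE\left[ \iota\, (1 - z_e^2/h) \right] \ge c\, b.
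\]
\end{lemma}

\begin{proof}
Covariances and norms in this proof refer to $\hE$. Let $\theta = \hE \iota = 1 - H(0)/A$. Log-concavity, Lemma~\ref{lem:basic}, and \eqref{eq:onN} give $H(1) \ge e^{1/(16 \kappa)} H(0)$. So
\[
\theta A \ge e^{-1} (H(1) - H(0)) \ge c (1 - \theta) A,
\]
and $\theta \ge c$. Next, $\hE e^{\Delta/2} \le \E e^{-\Delta/2}/A \le e^{C d}$ by \eqref{eq:mgf}. Since $\Delta \ge |z|^2/4 - |v|^2$, Jensen's inequality gives $\hE |z|^2 \le C d$.

By this trace bound, $L \cap v^\perp$ has a subspace of dimension at least $m/2$ whose unit vectors satisfy $\hE z_e^2 \le C$. On it, the expectation in the lemma is at least $\theta - C/h$. This proves the lemma for $h$ larger than a constant $h_1 = h_1(\kappa, \delta)$.

Assume now that $h \le h_1$, so $b \le h \le C b$. Let $G = \nabla U(x + z) - \eta$, and let $\bar z$ and $\bar G$ be the means of $z$ and $G$. Take $L_0 = L \cap \{v, \bar z, \bar G\}^\perp$, fix a unit vector $e \in L_0$, and put $f = 1 - z_e^2/h$ and $G_e = G \cdot e$.

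The density of $z$ is proportional to $e^{-\Psi}$, where $\Psi = |z|^2/(2 h) + \Delta_+$ is $1/h$-strongly convex. So it satisfies a Poincar\'e inequality with constant $h$, and centered $1$-Lipschitz functions have $L^4$ norm at most $C \sqrt{h}$ \citep{BGL}. In particular, $\norm{f}_2 \le C$ and $\norm{z_e G_e}_2 \le C h$. The Brascamp-Lieb inequality $\Var(z_e) \le \hE[e^T (\nabla^2 \Psi)^{-1} e]$ \citep{BL1976} gives
\[
\hE z_e^2 \le \hE (1/h + \iota)^{-1} = h (1 - \theta b).
\]
To justify this for the nonsmooth $\Psi$, replace $\Delta_+$ by $n^{-1} \log(1 + e^{n \Delta})$ and let $n \to \infty$. Therefore $\hE[\iota f] \ge \theta^2 b + \Cov(\iota, f)$. Since $\lambda$ is large, it suffices to prove
\begin{align}
|\Cov(\iota, f)| \le C \sqrt{b/d} = C b/\sqrt{\lambda}. \label{eq:cov}
\end{align}

Let $t = e^{2 \kappa + 9}$, and suppose first that $|v|^2 \le d/t^2$. Since $(1 + t h)/(1 + h) = 1 + (t - 1) b \ge t^b$, the bound \eqref{eq:mgf} gives
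\[
H(0) \le \w\, t^{-\lambda/2} e^{\lambda/2} \le A e^{-4 \lambda}.
\]
Thus $\Var(\iota) \le e^{-4 \lambda}$, and \eqref{eq:cov} follows.

Suppose instead that $|v|^2 > d/t^2$. Define the vector field
\[
\zeta(z) = z - z_e e - \bar z + \bar G.
\]
It is orthogonal to $e$, does not depend on $z_e$, and has constant divergence. Since $\nabla \Psi = z/h + \iota G$ and $\zeta \cdot \nabla f = 0$, integration by parts gives
\[
\Cov\left( z \cdot \zeta/h + \iota\, G \cdot \zeta,\ f \right) = 0.
\]
Let $a_1$ and $a_2$ be the centered versions of $z \cdot \zeta$ and $G \cdot \zeta$. The last identity becomes
\begin{align}
\hE[G \cdot \zeta]\, \Cov(\iota, f) = -h^{-1} \hE[a_1 f] - \Cov(\iota a_2, f). \label{eq:ibp}
\end{align}
The vectors $z$, $G$, and $\zeta$ have second moments at most $C d$, so the Poincar\'e inequality gives $\norm{a_i}_2 \le C \sqrt{h d}$. As $a_1$ does not depend on $z_e$, integration by parts in the direction $e$ gives $\hE[a_1 f] = \hE[a_1 \iota z_e G_e]$. The right side of \eqref{eq:ibp} is therefore at most $C \sqrt{h d}$ in absolute value.

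For an independent copy $(z', G')$, we have $(G - G') \cdot (z - z') \ge |G - G'|^2/\kappa^2$. Hence
\[
\hE[G \cdot \zeta] = \hE[(G - \bar G) \cdot (z - \bar z)] + |\bar G|^2 - \hE[z_e G_e] \ge \hE |G|^2/\kappa^2 - C h.
\]
Let $U_\eta(y) = U(y) - \eta \cdot y$. On the event $\Delta > 0$, assumption \eqref{eq:assumption} gives
\[
|G|^2 \ge 2 \left( U_\eta(x + z) - \min U_\eta \right) \ge 2 \left( U_\eta(x) - \min U_\eta \right) \ge |v|^2/\kappa.
\]
This event has probability $\theta \ge c$, so $\hE[G \cdot \zeta] \ge c d$. Now \eqref{eq:ibp} yields \eqref{eq:cov}.
\end{proof}

\begin{lemma}
\label{lem:fine}
There is a constant $C_1 = C_1(\kappa, \delta)$ such that $\vol(\N_s) \le (e^{C_1 \lambda} s)^{m/4}$ for all $0 < s \le e^{-C_1 \lambda}$.
\end{lemma}

\begin{proof}
Fix $w_0 = (x_0, \eta_0) \in \N$, with its subspace $L_0$ from Lemma~\ref{lem:twist}. For $w = (x, \eta)$, write $\chi_w = \iota \phi(\Delta) = -\phi'(\Delta)$ and $B(w) = \E \chi_w$. Powers of $d$ will be absorbed into $e^{C \lambda}$. Lemma~\ref{lem:twist} gives, for unit vectors $e \in L_0$,
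\begin{align}
\E\left[ \chi_{w_0} (1 - z_e^2/h) \right] \ge c\, b\, A(w_0) \ge \w e^{-C \lambda}. \label{eq:twist}
\end{align}

Let $\tilde q$ be the $\text{N}_d(0, \min\{h, 2\} I_d)$ density. Within distance $1$ of $w_0$, we have $\phi(\Delta) q \le \w e^{C \lambda} \tilde q$. For $h \le 2$, this holds because $\w \ge e^{-C \lambda}$. For $h > 2$, it follows from $\phi(\Delta) \le e^{|v|^2 - |z|^2/4}$ and $\lambda \ge 2 d/3$. By Lemma~\ref{lem:regularity} and the Cauchy-Schwarz inequality under $\tilde q$, any two points $w, w'$ of this neighborhood satisfy
\begin{align}
\E |\chi_w - \chi_{w'}| \le \w e^{C \lambda} |w - w'|,
\qquad
\E\left[ |\chi_w - \chi_{w'}|\, z_e^2/h \right] \le \w e^{C \lambda} |w - w'|^{1/2}. \label{eq:continuity}
\end{align}

Suppose $(x, \eta)$ and $(x + u, \eta - u)$ are within distance $r \le 1/2$ of $w_0$, where $u = |u| e \in L_0$. Put $x_a = x + a u$. Integrating the gradient formula of Lemma~\ref{lem:regularity} gives
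\begin{align*}
\square A = \int_0^1 \Big\{ & B(x_a, \eta - u) |u|^2 - \frac{1}{h} \int_0^1 \E\left[ \chi_{(x_a, \eta - a' u)} (u \cdot z)^2 \right] da'
\\
& + \left[ B(x_a, \eta - u) - B(x_a, \eta) \right] u \cdot v(x_a, \eta) \Big\}\, da.
\end{align*}
Since $u \perp v(w_0)$, we have $|u \cdot v(x_a, \eta)| \le C r |u|$. So \eqref{eq:twist} and \eqref{eq:continuity} imply
\[
\square A \ge \w \left( e^{-C \lambda} - e^{C \lambda} \sqrt{r} \right) |u|^2.
\]
Choose $r = e^{-C' \lambda}$, with $C'$ large enough that the first term is at least twice the second. If both points belong to $\N_s$, then also $\square A \le s \e^*(\eta) + s \e^*(\eta - u) \le 2 s \w$. Hence, inside the ball of radius $r$ around $w_0$, every section of $\N_s$ parallel to $\{(u, -u) : u \in L_0\}$ has diameter at most $D = e^{C \lambda} \sqrt{s}$.

Assume $D \le r$. A product of two balls of radius $r$ lies in a ball of radius $\sqrt{2}\, r$. By Fubini's theorem, $\N_s$ therefore occupies at most a fraction $2^d (D/r)^{m/2}$ of the ball around $w_0$. Cover $\N$ by such balls, centered at a maximal $r$-separated subset of $\N$. The concentric balls of radius $r/2$ are disjoint, so \eqref{eq:onN} shows the total volume of the cover is at most $C^d$. Thus $\vol(\N_s) \le C^d (e^{C \lambda} s)^{m/4}$. Taking $C_1$ large absorbs the factor $C^d$ and ensures $D \le r$.
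\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W = \e^*(\eta)/(A(x, \eta) - \e^*(\eta))$. For $|\eta| \le 3 \sqrt{d}$, we have $W \ge 1/s$ exactly on $\N_s$. Let $p = 4/b = 4 d/\lambda \le m/8$ and $s_0 = e^{-(C_1 + 1) \lambda}$, so that $s_0^{-p} \le C^d$. By Lemmas~\ref{lem:coarse} and~\ref{lem:fine},
\begin{align*}
\iint_{\N} W^p dx\, d\eta
&\le s_0^{-p} \vol(\N) + \int_0^{s_0} p\, s^{-p - 1} \vol(\N_s)\, ds
\\
&\le s_0^{-p} \left( \vol(\N) + e^{-\lambda m/4} \right)
\le \left( C\, C_0^{-\delta/2} \right)^d.
\end{align*}
The density of $\eta$ on $L$ is at most $C^d$, and $|\eta| > 3 \sqrt{d}$ has probability at most $e^{-2 d}$. Let $N = \{x : (x, \eta) \in \N\}$. By Markov's inequality, with probability at least $1 - 2 e^{-2 d} \ge 1 - e^{-d}$,
\[
|\eta| \le 3 \sqrt{d} \qquad \text{and} \qquad \int_N W^p dx \le \left( C\, C_0^{-\delta/2} \right)^d.
\]
On this event, $N$ lies in a ball of radius $11 \kappa \sqrt{d}$ and $W \le d^{-3}$ outside $N$. Since $\w/\e^* \le e^{\kappa \lambda}$, the left side of \eqref{eq:criterion} is at most
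\[
d^{-3} + e^{C \lambda} \left( C\, C_0^{-\delta/2} \right)^{\lambda/4}.
\]
For large $C_0$, this is at most $d^{-3} + e^{-\lambda} \le 2 d^{-3}$. Lemma~\ref{lem:jump} gives $g \ge c d^{-2} \ge 2 d^{-3}$. The theorem now follows from Propositions~\ref{prop:criterion} and~\ref{prop:rate}.
\end{proof}

\section{Technical lemmas}

The first lemma combines the slice representation of the Metropolis algorithm \citep{Rudolf2013} with a Gaussian auxiliary variable.

\begin{lemma}
\label{lem:jump}
There is a universal constant $c > 0$ such that $g \ge c/(d^2 + d/h)$.
\end{lemma}

\begin{proof}
Put the mode at the origin and take $U(0) = 0$. Let $(X, Y)$ have density proportional to $e^{-\max\{U(x), U(y)\}} q(y - x)$, so that it is one stationary step of $J$. With independent $\xi \sim \text{N}_d(0, I_d)$ and $T \sim \text{Exp}(1)$, define
\[
Z = (X + Y)/\sqrt{h}, \qquad V = Z + \xi, \qquad S = \max\{U(X), U(Y)\} + T.
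\]
The density of $(X, Y, V, S)$ at $(x, y, w, s)$ is proportional to
\[
e^{-s}\, 1_{\{U(x) \le s\}}\, 1_{\{U(y) \le s\}} \exp\left( -\frac{|x - y|^2}{2 h} - \frac{1}{2} \left| w - \frac{x + y}{\sqrt{h}} \right|^2 \right).
\]
The terms in $x \cdot y$ cancel, so $X$ and $Y$ are independent and identically distributed given $(V, S)$. Thus $J = R^* R$, where $R f = \E[f(X) | V, S]$. The operators $R^* R$ and $R R^*$ have the same norm on functions of mean zero. Hence
\[
g = \inf_\psi \frac{\E \Var(\psi(V, S) | X)}{\Var \psi(V, S)} \ge \inf_\psi \frac{\E \Var(\psi(V, S) | X, Y)}{\Var \psi(V, S)},
\]
and by density we may take $\psi$ smooth with compact support.

Let $\psi_1(z, s) = \E \psi(z + \xi, s)$ and $\psi_2(z, s) = \E \psi_1(z, s + T)$. The last numerator is $D_1 + D_2$, where
\[
D_1 = \E\left[ \psi(V, S) - \psi_1(Z, S) \right]^2, \qquad D_2 = \E \Var(\psi_1(Z, S) | X, Y).
\]
Below, $\psi_1$, $\psi_2$, and their derivatives are evaluated at $(Z, S)$. Gaussian integration by parts and the Cauchy-Schwarz inequality give $\E |\nabla_z \psi_1|^2 \le D_1$.

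For bounded continuous $f$ on $\R$, the function $F(s) = \E f(s + T)$ satisfies $F' = F - f$. Expanding $f^2 = (F - F')^2$ and integrating by parts shows $\E F'(s + T)^2 = \Var f(s + T)$. In particular, $\E F(s + T)^2 \le 4 \E f(s + T)^2$. Apply these facts to $\psi_1$ and $\nabla_z \psi_1$, conditionally on $(X, Y)$, to get
\[
\E (\psi_2 - \psi_1)^2 = \E (\partial_s \psi_2)^2 = D_2, \qquad \E |\nabla_z \psi_2|^2 \le 4 D_1.
\]
If $C_P$ is the Poincar\'e constant of $(Z, S)$, it follows that
\[
\Var \psi(V, S) \le 3 \left( D_1 + D_2 + \Var \psi_2 \right) \le 3 (1 + 4 C_P)(D_1 + D_2).
\]

The vector $(Z, S)$ is a linear image of the log-concave vector $(X, Y, S)$. The Poincar\'e constant of a log-concave law is at most a universal constant times the trace of its covariance \citep{Bobkov1999, KLS1995}. The convex function $\Psi(x, y) = \max\{U(x), U(y)\} + |x - y|^2/(2 h)$ vanishes at the origin, so
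\[
\E \Psi(X, Y) \le \E[(X, Y) \cdot \nabla \Psi(X, Y)] = 2 d.
\]
Thus $\E S \le 2 d + 1$ and $\E |X|^2 \le 4 d$. Since $S$ is nonnegative and log-concave, $\E S^2 \le 2 (\E S)^2$. Therefore $C_P \le C (d^2 + d/h)$.
\end{proof}

\begin{lemma}
\label{lem:regularity}
For $w = (x, \eta)$, let $\Delta_w(z) = U(x + z) - U(x) - \eta \cdot z$, $v = \nabla U(x) - \eta$, and $\chi_w = 1_{\{\Delta_w > 0\}} e^{-\Delta_w}$.
\begin{enumerate}
\item For each unit vector $n$, the function $\Delta_w(s n)/s - s/2$ is nondecreasing in $s > 0$.
\item We have $\nabla_x \E \phi(\Delta_w) = \E[\chi_w]\, v + h^{-1} \E[\phi(\Delta_w) z]$.
\item Let $\tau = 2 \kappa |w - w'|$. Then $|\Delta_w - \Delta_{w'}| \le \tau |z|$ and
\[
|\chi_w - \chi_{w'}| \le \left( \phi(\Delta_w) + \phi(\Delta_{w'}) \right) \left( \tau |z| + 1_D(z) \right),
\]
where the set $D$ has $\text{N}_d(0, \sigma^2 I_d)$ measure at most $4 \tau/\sigma$ for every $\sigma > 0$.
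\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $\Delta_w(s n) - s^2/2$ is convex and vanishes at $s = 0$. It implies that $\Delta_w \ne 0$ almost everywhere. For the second, substitute $y = x + z$ and differentiate under the integral with $y$ fixed.

For the third, the bound on $\Delta_w - \Delta_{w'}$ follows from \eqref{eq:assumption}. The two quantities can have different signs only on $D = \{z : |\Delta_w(z)| \le \tau |z|\}$, which gives the displayed inequality. By the first claim, $D$ meets each open ray in an interval of length at most $4 \tau$. Under $\text{N}_d(0, \sigma^2 I_d)$, the radius is independent of the direction and has density at most $1/\sigma$.
\end{proof}

\end{document}
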